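# Slot-by-Slot Feasibility of Incremental Dual Descent for Network Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual descent methods allocate network resources so that the coupling constraints hold in the long run. In a single time slot, a network of $K$ nodes may still be overloaded in proportion to $K$. This paper bounds that overload for the asynchronous incremental algorithm of Bedi and Rajawat, in which prices travel around a ring. Suppose that the nodes trade resources along finitely many directions, as with integer demands or fixed routes, and that at most $S$ nodes per slot use stale information. After a transient, every slot is shown to be feasible up to $O(1+S)$ in a static network. In a random network the bound is $O(S+\sqrt{K\log T})$ over $T$ slots, with high probability. The constants do not depend on $K$, the ring order, the step size or the delays, and no convexity is needed. In particular, the algorithm solves separable integer programs to within an additive constant, without averaging or rounding. For unrestricted actions, two constraints are balanced over every pair of slots in mean square, while for three constraints no fixed number of slots suffices.

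**Index Terms:** Resource allocation, incremental algorithm, primal recovery, last iterate, asynchronous algorithm.

## I. Introduction

Prices let the nodes of a network share power or bandwidth without disclosing their utilities. The guarantees available for such schemes usually concern time averages. A link or a power supply, however, has to carry the load of each slot. When all nodes respond to the same price they may switch on and off together, so that the average load is right although every slot is badly wrong.

Bedi and Rajawat [1] pass the price around a ring, with each node adjusting it in turn. Their purpose is to remove the fusion center and to tolerate slow nodes. The ring has a further effect, since a node that is up to date sees a price that already reflects what its predecessors have just consumed. This paper asks whether that effect makes the *individual* slots nearly feasible.

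### A. Contributions and organization

Let $d$ be the number of constraints. The main result, Theorem 1, answers the question affirmatively when the nodes trade along finitely many directions. It holds along each sample path and for every ring order, and it bounds both the violation and the utility loss of each slot. In a static network without delays, the violation falls from the trivial $O(K)$ to $O(1)$.

Theorem 2 treats unrestricted actions with $d=2$. There, the violation accumulated over two consecutive slots is $O(\sqrt K)$ in root mean square. Theorem 3 shows that the terms $S$ and $\sqrt K$ are necessary. It also shows that, with unrestricted actions, one slot does not suffice for $d=2$ and no fixed window suffices for $d=3$.

Sec. II states the problem and Sec. III recalls the algorithm. Sec. IV contains the results, and Sec. V applies them to indivisible demands. Sec. VI concludes.

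### B. Related work

Feasibility of running averages is established in [2], [3] and, for the ring, in [1]. Every iterate can be kept feasible for a single resource with strongly concave utilities [4]. For nonconvex separable problems, the Shapley–Folkman lemma provides solutions whose error is independent of $K$ [5], [6]. Such solutions are extracted from a solved relaxation, or from an exact dual optimum under uniqueness assumptions [7]. Recent recovery methods combine several responses from each agent [8].

The closest result on a single incremental pass is that of Li, Sun and Ye [9]. With a random order and a step of order $K^{-1/2}$, one pass has violation and loss of order $\sqrt K$, up to logarithms. Theorem 1 allows any order and gives $O(1)$ for all late passes. Analyses of the incremental subgradient method [10], including recent last-iterate bounds [11], control the dual value and not the load of a slot.

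Several ideas used here have precedents. For periodic subdifferential flows in continuous time, the qualitative pattern of period two in the plane and quasi-periodic motion in space goes back to [12], [13]. Theorem 2 and parts (c) and (d) of Theorem 3 are quantitative counterparts for explicit steps. Convergence to a periodic orbit is also known for polyhedral sweeping processes [14].

Lemma 2(a) is a form of the perceptron cycling theorem [15] and is related to the stability results of [16], [17]. Its potential function is borrowed from Graf's work on many-body scattering [18]. The additional steps taken here are the confinement estimate of Lemma 2(b) and its application to the difference between consecutive passes.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $[\cdot]^+$ is the projection onto $\mathbb R^d_+$, and $e_1,\dots,e_d$ is the standard basis. The letter $C$ denotes absolute constants.

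## II. Problem Formulation

### A. Problem statement

In slot $t$, node $i$ observes a state $h_t^i$. The states are independent across nodes and slots, and identically distributed over $t$. The network is *static* if they are deterministic.

The node then takes an action, which earns a utility $f$ and contributes a slack vector $g\in\mathbb R^d$. The goal is to maximize the average total utility while keeping the average total slack nonnegative. In [1] the action is a pair $(x,p)$, with utility $f^i(x)$ and slack $u^i(x)+v^i(h,p)$. No such structure is needed here.

For a price $\lambda\in\mathbb R^d_+$, let
$$D^i(\lambda;h)=\max\{f+\langle\lambda,g\rangle\},\tag{1}$$
where the maximum is over the actions available in state $h$. It is assumed to be attained and integrable. Fix a measurable rule for breaking ties, and let $g^i(\lambda,h)$ be the slack of the chosen action.

Then $g^i(\lambda,h)$ is a subgradient of $D^i(\cdot\,;h)$. Its mean $\bar g^i(\lambda)$ is a subgradient of $D^i(\lambda)=\mathbb E D^i(\lambda;h_t^i)$. The dual function is $D=\sum_iD^i$.

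Let $G_t$ and $U_t$ be the total slack and utility of the actions actually taken in slot $t$. The quantity of interest is the violation
$$\nu_t=\|[-G_t]^+\|.$$
The utility is compared with $D_t(\lambda)=\sum_iD^i(\lambda;h_t^i)$. By weak duality, every value of $D_t$ is at least the utility of any allocation that is feasible in slot $t$.

### B. Existing approaches and challenges

In classical dual descent, a fusion center broadcasts one price per slot.

**Example 1.** Each of $K$ identical nodes either takes one unit of a resource or abstains, and the capacity is $K/2$. Under a broadcast price all nodes act alike. Every slot is therefore either empty or overloaded by $K/2$, whatever the step size.

Knowing the price accurately does not help in this example. On a ring, the violation is governed by how much the price changes over one full pass. The difficulty is that, for an unfavorable order, the price makes an excursion of order $K$ steps within each pass. One has to show that it returns almost to its starting point.

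## III. The Incremental Algorithm

The algorithm of [1] uses a step size $\epsilon>0$, price delays $\pi_i(t)\ge0$ and report delays $0\le\delta_i(t)<t$.

1. **Primal update.** Node $i$ takes the maximizing action in (1) at the price $\lambda^{i-1}_{t-\pi_i(t)}$. Its slack is $g_t^i=g^i(\lambda^{i-1}_{t-\pi_i(t)},h_t^i)$.
2. **Dual update.** Node $i$ passes on the price $\lambda_t^i=[\lambda_t^{i-1}-\epsilon g^i_{t-\delta_i(t)}]^+$.

Here $\lambda_t=\lambda_t^0=\lambda_{t-1}^K$, and prices with time index at most zero equal $\lambda_1\in\mathbb R^d_+$. Node $i$ is *fresh* in slot $t$ if $\pi_i(t)=\delta_i(t)=0$, and *stale* otherwise.

Noise and staleness are collected in the disturbance $\xi_t^i=g^i_{t-\delta_i(t)}-\bar g^i(\lambda_t^{i-1})$. The update becomes
$$\lambda_t^i=\lambda_t^{i-1}-\epsilon\big(\bar g^i(\lambda_t^{i-1})+\xi_t^i-n_t^i\big),\tag{2}$$
where the projection term $n_t^i\succeq0$ is supported on the zero coordinates of $\lambda_t^i$. With $u_t=(\lambda_{t+1}-\lambda_t)/\epsilon$, summing over the ring gives
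$$G_t=-u_t+\sum_in_t^i+\sum_i\big(g_t^i-g^i_{t-\delta_i(t)}\big).\tag{3}$$

## IV. Feasibility Results

### A. Assumptions and known results

**A1. Bounded slack.** Every action has $\|g\|\le V$.

**A2. Slater's condition.** Some policy has expected total slack at least $\zeta>0$ in every coordinate. Its expected utility is written as $D(0)-F$.

**A3. Few stale nodes.** At most $S$ nodes are stale in any slot. The delays are independent of the states, but need not be bounded.

**A4. Finitely many trade directions.** There is a finite set $\mathcal A$ of unit vectors, containing all $\pm e_j$, with the following property. For all $i,h,\lambda,\lambda'$, the difference $g^i(\lambda,h)-g^i(\lambda',h)$ is a nonnegative combination of vectors $a\in\mathcal A$ with $\langle a,\lambda-\lambda'\rangle\ge0$.

Since subgradients are monotone, (A4) holds in each of the following cases, with $\mathcal A$ independent of $K$.

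- There is one constraint.
- The slack is a node- and state-dependent offset minus a demand in $\{0,\dots,M\}^d$. The utilities are arbitrary, and $\mathcal A$ consists of the normalized differences of demands.
- Nodes choose separate rates on routes in $\{0,1\}^d$, with utilities that add over routes. Each rate is then monotone in the price of its route.

Let $\mathcal L$ be the family of subspaces spanned by subsets of $\mathcal A$, including $\{0\}$. Define
$$\gamma=\min\{\operatorname{dist}(a,L):L\in\mathcal L,\ a\in\mathcal A\setminus L\},\qquad\chi=(7/\gamma)^d.$$

Under (A1), each update moves the price by at most $\epsilon V$, and $\|n_t^i\|\le V$. By (3) and (A3),
$$\nu_t\le\|u_t\|+2SV.\tag{4}$$
If the prices are bounded by $B$ and there are no delays, averaging (3) gives the classical bound $O(B/(\epsilon t))$ on the violation of the running average [2]. The next result obtains the same transient for the last slot alone.

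### B. Feasibility and near-optimality of every slot

For a horizon $T$, set
$$\sigma=\max_{t\le T,\ j\le K}\Big\|\sum_{i\le j}\xi_t^i\Big\|,\qquad B=\|\lambda_1\|+\frac{2F+5\epsilon K^2V^2}{\zeta}.$$

**Theorem 1.** *Assume (A1)–(A4). On every sample path with $\sigma\le\zeta/2$, every slot $t\le T$ satisfies*
$$\nu_t\le\mathcal E_t,\qquad U_t\ge D_t(\lambda_t)-B\mathcal E_t-2\epsilon K^2V^2,\tag{5}$$
*where*
$$\mathcal E_t=C\chi^2\Big(\sigma+(S+1)V+\frac{B}{\epsilon t}\Big).$$
*The disturbance is bounded as follows.*

*(a) **Static network:** $\sigma\le2SV$ for every $T$.*

*(b) **Random network:** for $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\sigma\le2SV+V\sqrt{8K\log(2T/\beta)}.$$

When capacities and utilities grow in proportion to $K$, so do $\zeta$ and $F$. Then $B=O(1)$ for $\epsilon=O(1/K)$. The condition $\sigma\le\zeta/2$ allows a small constant fraction of stale nodes and a horizon exponential in $K$.

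The proof uses two lemmas, which are proved in Appendices A and B.

**Lemma 1.** *Assume (A1)–(A2). If $\sigma\le\zeta/2$, all prices up to $\lambda_{T+1}$ have norm at most $B$. If all nodes are fresh, then, with no condition on $\sigma$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\|\lambda_t\|\le B.$$

For $s>0$, call $q_0,q_1,\dots$ an *$s$-path* if each difference $q_k-q_{k+1}$ has norm at most $s$ and is a nonnegative combination of vectors $a\in\mathcal A$ with $\langle a,q_{k+1}\rangle\ge-s$. The second lemma says that such a path cannot move far without losing potential.

**Lemma 2.** *For each $s>0$ there is a function $\Psi_s$ with $\|q\|^2\le\Psi_s(q)\le\|q\|^2+\chi^2s^2$ such that, along every $s$-path,*

*(a) $\Psi_s(q_k)$ is nonincreasing;*

*(b) $\|q_n-q_0\|^2\le16\chi^2\big(\Psi_s(q_0)-\Psi_s(q_n)+\chi^2s^2\big)$ for every $n$.*

*Proof of Theorem 1.*

**Step 1: consecutive passes differ by an $s$-path.** Number the updates by $k=(t-1)K+i-1$. Write $\mu_k=\lambda_t^{i-1}$, $\xi_k=\xi_t^i$ and $n_k=n_t^i$. For $0\le k\le(T-1)K$, define
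$$q_k=\frac{\mu_{k+K}-\mu_k}{\epsilon}+\sum_{l=k}^{k+K-1}\xi_l.$$
The sum has norm at most $3\sigma$. Updates $k$ and $k+K$ belong to the same node $i$, and the disturbances cancel when (2) is substituted:
$$q_k-q_{k+1}=\big(\bar g^i(\mu_{k+K})-\bar g^i(\mu_k)\big)+n_k-n_{k+K}.$$

The cone in (A4) is closed and convex, so (A4) also holds for $\bar g^i$. The first term thus combines vectors $a$ with $\langle a,\mu_{k+K}-\mu_k\rangle\ge0$.

The term $n_k$ combines vectors $e_j$ for which coordinate $j$ of $\mu_{k+1}$ vanishes. Likewise, $-n_{k+K}$ combines vectors $-e_j$ for which coordinate $j$ of $\mu_{k+K+1}$ vanishes. All of these have nonnegative inner product with $\mu_{k+K+1}-\mu_{k+1}$.

After division by $\epsilon$, both price differences lie within $3\sigma+2V$ of $q_{k+1}$. Also $\|q_k-q_{k+1}\|\le4V$. Hence $(q_k)$ is an $s$-path with $s=3\sigma+4V$.

**Step 2: the potential decays.** Put $Q_t=q_{(t-1)K}$ and $\psi_t=\Psi_s(Q_t)^{1/2}$. Then $\|Q_t-u_t\|\le s$, and $\psi_t$ is nonincreasing. Fix $t$ and suppose that $\psi_t\ge32\chi^2s$.

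Let $\theta=1/(512\chi^2)$. Split $\{1,\dots,t\}$ into consecutive blocks, where a block starting at $j$ contains all $l\in[j,t]$ with $\psi_l^2\ge(1-\theta)\psi_j^2$. For such $l$, Lemma 2(b) gives
$$\|Q_l-Q_j\|^2\le\frac{\psi_j^2}{32}+16\chi^4s^2\le\frac{\psi_j^2}{16}.$$
Moreover $\|Q_j\|\ge\psi_j-\chi s$. If the block has $m$ elements, Lemma 1 yields
$$\frac{2B}{\epsilon}\ge\Big\|\sum_{l=j}^{j+m-1}u_l\Big\|\ge m\Big(\frac34\psi_j-\chi s-s\Big)\ge\frac{m\psi_j}{2}.$$

From the start of one block to the start of the next, $\psi$ is multiplied by at most $1-\theta/2$. At the start of the last block it is at least $\psi_t$. Adding the block lengths gives $t\le8B/(\theta\epsilon\psi_t)$. Whether or not $\psi_t\ge32\chi^2s$, it follows that
$$\|u_t\|\le\psi_t+s\le33\chi^2s+4096\chi^2\frac{B}{\epsilon t}.$$
So $\|u_t\|+6SV\le\mathcal E_t$ for a suitable $C$, and (4) gives the bound on $\nu_t$.

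**Step 3: utility.** Let $\tilde\lambda^i$ be the price used by node $i$ in slot $t$. Its utility is $D^i(\tilde\lambda^i;h_t^i)-\langle\tilde\lambda^i,g_t^i\rangle$. Since $D^i(\cdot\,;h)$ is $V$-Lipschitz,
$$U_t\ge D_t(\lambda_t)-\langle\lambda_t,G_t\rangle-2V\sum_i\|\tilde\lambda^i-\lambda_t\|.$$
Fresh nodes contribute at most $\epsilon VK^2/2$ to the last sum, and stale nodes at most $2BS$. Next,
$$\langle\lambda_t,n_t^i\rangle=\langle\lambda_t-\lambda_t^i,n_t^i\rangle\le\epsilon KV^2.$$
Hence (3) gives $\langle\lambda_t,G_t\rangle\le B(\|u_t\|+2SV)+\epsilon K^2V^2$. Together these bounds prove (5).

**Step 4: the disturbance.** Let $\eta_t^i=g^i(\lambda_t^{i-1},h_t^i)-\bar g^i(\lambda_t^{i-1})$. Then $\xi_t^i-\eta_t^i$ vanishes at fresh nodes and has norm at most $2V$ at stale ones. In a static network $\eta_t^i=0$, which proves (a).

In general, given the delays, the $\eta_t^i$ are martingale differences of norm at most $2V$. Pinelis' inequality [19, Thm. 3.5] states that a Hilbert space martingale starting at zero, with $K$ increments of norm at most $c$, reaches norm $r$ with probability at most $2e^{-r^2/(2Kc^2)}$. A union bound over the $T$ slots proves (b). ∎

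### C. Two constraints with unrestricted actions

Assumption (A4) generally fails when a node moves along a curved trade-off, such as the rate–power curve in Example 1 of [1]. With two constraints, a guarantee survives for pairs of slots.

**Theorem 2.** *Let $d=2$, assume (A1)–(A2), and let all nodes be fresh. For every ring order and step size,*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\big\|[-G_t-G_{t+1}]^+\big\|^2\le CKV^2.$$

The reason is geometric. Subgradient steps cannot rotate a triangle in the plane without shrinking it, unless the triangle is nearly flat. A nearly flat triangle formed by equally long consecutive displacements describes motion that continues straight or reverses. The following lemma, proved in Appendix C, makes this precise.

**Lemma 3.** *Let $\phi_0,\dots,\phi_{n-1}$ be convex on $\mathbb R^2_+$. For $j=0,1,2$, let $x^j_{k+1}=[x_k^j-g_k^j]^+$, where $g_k^j$ is a subgradient of $\phi_k$ at $x_k^j$ of norm at most one. Write $p_j=x_0^j$ and $y_j=x_n^j$. Then every point $p_3$ satisfies $\|p_3-p_2-p_1+p_0\|\le19\rho$, where*
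$$\rho^2=50n+2\sum_{0\le j<l\le2}\big(\|p_j-p_l\|^2-\|y_j-y_l\|^2\big)+4\sum_{j=0}^2\|y_j-p_{j+1}\|^2.$$

*Proof of Theorem 2.* Rescale so that $\epsilon=V=1$. Fix an integer $w\ge1$, and put $n=wK$ and $p_j=\lambda_{t+jw}$. Run the algorithm for $w$ slots from each of $p_0,p_1,p_2$, using one new independent sequence of states for all three runs. Call the endpoints $y_0,y_1,y_2$. Lemma 3 applies, with the functions (1).

Consider two independent runs from a common starting point. By monotonicity of $\bar g^i$, each update increases their mean squared distance by at most $4$. Given $\lambda_t$, each of $p_1,p_2,p_3$ therefore has total variance at most $6n$.

By the Markov property, $y_j$ and $p_{j+1}$ have the same conditional law given $\lambda_t$. Let $m_j$ be their common conditional mean. Then $\mathbb E\|y_j-p_{j+1}\|^2\le24n$, and
$$\mathbb E\|p_{j+1}-p_{l+1}\|^2\le\mathbb E\|m_j-m_l\|^2+24n\le\mathbb E\|y_j-y_l\|^2+24n.$$
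Thus $\mathbb E\rho^2\le Cn+2(A_t-A_{t+w})$, where $A_t=\sum_{0\le j<l\le2}\mathbb E\|p_j-p_l\|^2$ is bounded in $t$.

For a bounded random sequence, define the shift-invariant seminorm
$$|v_t|_*=\limsup_T\Big(\frac1T\sum_{t\le T}\mathbb E\|v_t\|^2\Big)^{1/2}.$$
The terms $A_t-A_{t+w}$ telescope, so
$$|\lambda_{t+3w}-\lambda_{t+2w}-\lambda_{t+w}+\lambda_t|_*\le C\sqrt{wK}.$$
Adding this sequence to its shift by $w$ gives $|\lambda_{t+4w}-2\lambda_{t+2w}+\lambda_t|_*\le2C\sqrt{wK}$. With $\omega(m)=|\lambda_{t+m}-\lambda_t|_*$, the triangle inequality yields
$$\frac{\omega(2w)}{2w}\le\frac{\omega(4w)}{4w}+\frac C2\sqrt{\frac Kw}.\tag{6}$$

Since $\|\lambda_{t+m}-\lambda_t\|\le mK$, Lemma 1 gives $\omega(m)^2\le2mKB$. Hence $\omega(m)/m\to0$. Summing (6) over $w=1,2,4,\dots$ shows that $\omega(2)=O(\sqrt K)$. By (3), the two-slot violation is at most $\|\lambda_{t+2}-\lambda_t\|$. ∎

### D. Lower bounds

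**Theorem 3.** *For all $\epsilon,V>0$ and $K\ge3$, each of the following occurs for some network satisfying (A1)–(A2) and some initial price.*

*(a) **Stale nodes.** For any $1\le S\le K$, a static network with $d=1$ and $S$ nodes delayed by one slot has $\nu_t=SV$ in at least a sixth of the slots, asymptotically.*

*(b) **Noise.** A network with $d=1$ and no delays has $\liminf_t\mathbb E\nu_t^2\ge KV^2/6$. The same bound holds for the two-slot violation.*

*(c) **Two constraints.** A static network with $d=2$ and no delays has $\nu_t=\sqrt2KV/\pi$ in every slot.*

*(d) **Three constraints.** In a static network with $d=3$ and no delays, for every integer $w\ge1$, the violation accumulated over $w$ consecutive slots has long-run root mean square*
$$\frac{2\sqrt2}{\pi}\lfloor K/3\rfloor\,V\,|\sin(w/2)|.$$

*Proof.* (a) Take $\lambda^\circ>(S+1)\epsilon V$. Each of $S$ nodes chooses $g=\pm V$ with utility $-g\lambda^\circ$, and has $\pi_i(t)=1$ and $\delta_i(t)=0$. The other nodes choose $g\in\{0,V\}$ with utility $-2g\lambda^\circ$, so they stay idle at prices below $2\lambda^\circ$.

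Start at $\lambda^\circ+\epsilon V/2$. Along the updates of the stale nodes, $y=(\lambda-\lambda^\circ)/(\epsilon V)$ obeys
$$y_{j+1}=y_j-\operatorname{sign}y_{j-S},\qquad y_j=\tfrac12\ \text{ for }j\le0.$$
After $S+1$ downward steps, it oscillates between $\pm(S+\frac12)$ in runs of $2S+1$ steps. Each upward run contains a complete slot, in which $G_t=-SV$. One period lasts $(4S+2)/S\le6$ slots.

(b) Let $h=\pm1$ be a fair sign. A node can accept the slack $hV$ for free, or obtain the slack $V$ at the cost $2V\lambda^\circ$, where $\lambda^\circ=(4K-\frac12)\epsilon V$. Starting from zero, $\lambda/(\epsilon V)$ is a simple random walk on $\{0,\dots,4K\}$. It stays put with probability $1/2$ at $0$ and always steps down at $4K$.

The limiting law is uniform, except for half weight at $4K$. So a slot starts below $2K$ with limiting probability at least $1/3$. In that case no node pays during the next two slots, and the slacks are independent signs times $V$. The negative part of a sum of $n$ signs has second moment $n/2$, which proves the claim.

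(c), (d) Take unit vectors $b_0,\dots,b_K$ with consecutive angles at most $\alpha<\pi$, and let $a_i$ be the unit vector along $b_{i-1}+b_i$. Node $i$ chooses $z\in[-V,V]$, with slack $za_i$ and utility $-z\langle a_i,\lambda^\circ\rangle-\epsilon z^2/4$. All coordinates of $\lambda^\circ$ exceed $\epsilon V/\alpha$. In both constructions below the $a_i$ span $\mathbb R^d$, so (A2) holds.

Suppose that $y=\lambda-\lambda^\circ$ is orthogonal to $b_{i-1}$ and has norm $\epsilon V/\alpha$. Then $|\langle a_i,y\rangle|\le\epsilon V/2$, and the best response is $z=2\langle a_i,y\rangle/\epsilon$. The update reflects $y$ in $a_i^\perp$, and the projection is inactive. On $b_{i-1}^\perp$, this reflection agrees with the plane rotation that carries $b_{i-1}$ to $b_i$. The hypothesis on $y$ therefore passes to the next node.

For (c), let $b_i$ turn through a half circle in steps of $\alpha=\pi/K$, and start with $y\perp b_0$ parallel to $(1,-1)$. Each pass sends $y$ to $-y$. Hence $G_t=\pm2y/\epsilon$, which gives the stated value.

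For (d), move $b_i$ along great circles from $e_3$ to $e_1$, then to $(\cos1,\sin1,0)$, and back to $e_3$. Use $\lfloor K/3\rfloor$ equal steps on each side and keep any remaining $b_i$ at $e_3$. One may take $\alpha=\pi/(2\lfloor K/3\rfloor)$.

The composed rotation fixes $e_3$ and sends $e_2$ to $(-\sin1,\cos1,0)$. Each pass thus rotates $y\in e_3^\perp$ by one radian. The slack accumulated over $w$ slots has norm $2\|y\||\sin(w/2)|/\epsilon$, and its direction is equidistributed on a circle. By symmetry, its negative part carries half of its mean square. ∎

The network in (c) satisfies (A4) with a set $\mathcal A$ that grows with $K$. The dependence of Theorem 1 on $\mathcal A$ therefore cannot be removed.

## V. Application to Indivisible Demands

Consider a static network with $d$ resources of capacities $Kc_j$, where $0<c_{\min}\le c_j\le M$. Each node takes a bundle in $\{0,\dots,M\}^d$ and has an arbitrary utility with values in $[0,1]$. Let $\mathsf P$ be the optimal value of this integer program. Here $V=M\sqrt d$, and $\chi$ depends only on $d$ and $M$. With $C$ from Theorem 1, define
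$$B_0=\frac{4+10V^2}{c_{\min}},\qquad\Delta=C\chi^2(V+B_0).$$
As in [7], the capacities are tightened to obtain exact feasibility.

**Corollary 1.** *Let $K\ge2\Delta/c_{\min}$. Run the algorithm without delays, with capacities $Kc_j-\Delta$ shared equally among the nodes, $\lambda_1=0$ and $\epsilon=K^{-2}$. For every ring order, the bundles chosen in each slot $t\ge K^2$ respect the original capacities, and*
$$U_t\ge\mathsf P-(1+\sqrt d)B_0\Delta-2V^2.$$

*Proof.* The empty allocation gives $\zeta\ge Kc_{\min}/2$ and $F\le K$. Hence $B\le B_0$. Since $\sigma=S=0$, Theorem 1 gives $\mathcal E_t\le\Delta$ for $t\ge K^2$, which proves feasibility. Tightening lowers the dual function at $\lambda_t$ by $\Delta\|\lambda_t\|_1\le\sqrt dB_0\Delta$. Weak duality and (5) give the utility bound. ∎

The loss does not depend on $K$, which is the order of accuracy provided by the Shapley–Folkman lemma. It is reached here by the actions that the nodes already take. Example 1 shows that broadcasting a common price cannot achieve this.

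## VI. Conclusion

Passing prices around a ring makes individual slots nearly feasible whenever the nodes trade along finitely many directions. The additional violation caused by asynchrony is proportional to the number of stale nodes, regardless of their delays. With unrestricted directions the price can rotate about its optimum. Pairs of slots then remain balanced for two constraints, and no fixed window remains balanced for three. The constant in Theorem 1 is exponential in $d$, and its best dependence on $d$ and $\gamma$ is not determined here.

## Appendix A: Proof of Lemma 1

By (A2), $D(\lambda)-D(0)\ge\zeta\|\lambda\|-F$. Each update satisfies
$$\|\lambda_t^i\|^2\le\|\lambda_t^{i-1}\|^2-2\epsilon\langle\bar g^i(\lambda_t^{i-1})+\xi_t^i,\lambda_t^{i-1}\rangle+\epsilon^2V^2.$$
By convexity, (A1) and $\|\xi_t^i\|\le2V$, the inner product is at least
$$D^i(\lambda_t)-D^i(0)+\langle\xi_t^i,\lambda_t\rangle-3\epsilon(i-1)V^2.$$
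Summing over $i$ gives
$$\|\lambda_{t+1}\|^2\le\|\lambda_t\|^2-2\epsilon\Big(\zeta\|\lambda_t\|-F+\Big\langle\sum_i\xi_t^i,\lambda_t\Big\rangle\Big)+3\epsilon^2K^2V^2.\tag{7}$$

If $\sigma\le\zeta/2$, the norm cannot increase over a pass that starts above $(2F+3\epsilon K^2V^2)/\zeta$. Within any pass the price moves by at most $\epsilon KV$. Since $\zeta\le KV$, the first claim follows.

If all nodes are fresh, the inner product in (7) has mean zero. Taking expectations and summing over $t$ proves the second claim. ∎

## Appendix B: Proof of Lemma 2

*1) The potential.* Let $\kappa=7/\gamma$. For $\rho>0$, define
$$\Psi_\rho(q)=\max_{L\in\mathcal L}\big\{\operatorname{dist}(q,L)^2+\rho^2\kappa^{2\dim L}\big\}.$$
The stated bounds are immediate, and $\sqrt{\Psi_\rho}$ is 1-Lipschitz.

Let $L$ attain the maximum at $q$. Let $b$ be the projection of $q$ onto $L^\perp$, and put $r=\rho\kappa^{\dim L}\in[\rho,\chi\rho]$. Then
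$$\|q-b\|\le r,\qquad|\langle a,b\rangle|\ge6r\quad\text{for all }a\in\mathcal A\setminus L.\tag{8}$$
The first bound follows by comparing $L$ with $\{0\}$. For the second, comparing $L$ with $L+\mathbb Ra$ gives
$$\langle a,b\rangle^2\ge\operatorname{dist}(a,L)^2(\kappa^2-1)r^2\ge48r^2.$$

*2) Descent.* Suppose that $q-q'=\sum_ac_aa$, where each term has $c_a>0$ and $\langle a,q'\rangle\ge-s$. Take $L,b,r$ for $\Psi_s(q')$. Each vector in the sum satisfies
$$\langle a,b\rangle\ge\langle a,q'\rangle-r\ge-2r.$$
By (8), $\langle a,b\rangle$ is then zero or at least $6r$. It is therefore at least $(\langle a,q'\rangle-\chi s)^+$. Using the same $L$ in the maximum for $q$ gives
$$\Psi_s(q)-\Psi_s(q')\ge2\langle b,q-q'\rangle\ge2\sum_ac_a\big(\langle a,q'\rangle-\chi s\big)^+.\tag{9}$$
This proves (a). No bound on $\|q-q'\|$ was used.

*3) Confinement.* Put $\rho^2=\Psi_s(q_0)-\Psi_s(q_n)+\chi^2s^2$, and now take $L,b,r$ for $\Psi_\rho(q_0)$. Thus $r\ge\rho\ge\chi s$. The claim is that $\|q_k-b\|\le3r$ for all $k\le n$. It holds for $k=0$ by (8).

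Assume the claim up to some $k<n$. Then $\|q_{j+1}-b\|\le4r$ for $j\le k$. If a vector $a\notin L$ is used in such a step $j$, then $\langle a,b\rangle\ge-5r$. By (8), $\langle a,b\rangle\ge6r$, and so $\langle a,q_{j+1}\rangle-\chi s\ge r$.

By (9), the coefficients of all vectors outside $L$ in these steps sum to at most $\rho^2/(2r)\le r/2$. Hence the projection of $q_{k+1}$ onto $L^\perp$ is within $r/2$ of $b$.

Let $p_j$ be the projection of $q_j$ onto $L$. Let $w_j$ be the projection onto $L$ of the part of step $j$ that uses vectors outside $L$. Then $\sum_{j\le k}\|w_j\|\le r/2$. The difference $(p_j-w_j)-p_{j+1}$ is a nonnegative combination of vectors $a\in\mathcal A\cap L$ with $\langle a,p_{j+1}\rangle=\langle a,q_{j+1}\rangle\ge-s$. By (9) and the Lipschitz property,
$$\sqrt{\Psi_s(p_{j+1})}\le\sqrt{\Psi_s(p_j)}+\|w_j\|.$$
It follows that $\|p_{k+1}\|\le\sqrt{r^2+\chi^2s^2}+r/2\le2r$. Hence $\|q_{k+1}-b\|\le3r$, which completes the induction.

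Finally, $\|q_n-q_0\|\le4r\le4\chi\rho$, which is (b). ∎

## Appendix C: Proof of Lemma 3

*1) Preliminaries.* Write $\Delta_k^j=x^j_{k+1}-x_k^j$, so that $\|\Delta_k^j\|\le1$. Define
$$E_k^{jl}=1+2\big(\phi_k(x_k^l)-\phi_k(x_k^j)\big)+2\langle\Delta_k^j,x_k^l-x_k^j\rangle.$$
Nonexpansiveness of the projection and convexity give
$$\|x^j_{k+1}-x_k^l\|^2\le\|x_k^j-x_k^l\|^2+2\big(\phi_k(x_k^l)-\phi_k(x_k^j)\big)+1.$$
Hence $E_k^{jl}\ge0$. Also $E_k^{jj}=1$, and expanding the squares shows that
$$E_k^{jl}+E_k^{lj}\le6+\|x_k^j-x_k^l\|^2-\|x^j_{k+1}-x^l_{k+1}\|^2.$$
The total $E=\sum_{k,j,l}E_k^{jl}$ therefore satisfies
$$2E+8n+4\sum_j\|y_j-p_{j+1}\|^2\le\rho^2.\tag{10}$$

Let $X_k$ be the $2\times2$ matrix with columns $x_k^1-x_k^0$ and $x_k^2-x_k^1$. Entry $(l,j)$ of $X_k^\top(X_{k+1}-X_k)$ equals
$$\tfrac12\big(E_k^{j,l}-E_k^{j,l-1}-E_k^{j-1,l}+E_k^{j-1,l-1}\big).$$
Since $\|X_{k+1}-X_k\|^2\le8$, it follows that
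$$\sum_k\|X_k^\top(X_{k+1}-X_k)\|\le E\le\rho^2,\qquad\|X_k^\top X_k-X_0^\top X_0\|\le2E+8n\le\rho^2.\tag{11}$$

Put $v_j=p_{j+1}-p_j$, so that $X_0=[v_0\ v_1]$, and let $Y=[v_1\ v_2]$. By (10), $\|X_n-Y\|\le\rho$. With (11), this gives for every vector $c$
$$\big|\|X_kc\|-\|X_0c\|\big|\le\rho\|c\|,\qquad\big|\|Yc\|-\|X_0c\|\big|\le2\rho\|c\|.\tag{12}$$
The quantity to be bounded is $\|v_2-v_0\|$.

*2) The smallest singular value of $X_0$ is at least $2\rho$.* By (12), every $X_k$ is invertible with $\|X_k^{-1}\|\le1/\rho$. The first bound in (11) gives $\|X_n-X_0\|\le\rho$. Hence $\|Y-X_0\|\le2\rho$ and $\|v_2-v_0\|\le4\rho$.

*3) Some unit vector $c$ has $\|X_0c\|<2\rho$.* Divide by the entry of $c$ that is larger in modulus. This yields a sign $\eta$, a number $\vartheta\in[0,1]$ and an ordering $(v,v')$ of the pair $(v_0,\eta v_1)$ such that $\|v+\vartheta v'\|\le3\rho$.

By (12) with $c=e_1$, the lengths of $v$ and $v'$ differ by at most $2\rho$. So $(1-\vartheta)\|v'\|\le5\rho$, and $\|v_0+\eta v_1\|\le8\rho$. Applying (12) to $c=(1,\eta)$ gives $\|v_1+\eta v_2\|\le11\rho$. Therefore
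$$\|v_2-v_0\|=\|\eta(v_1+\eta v_2)-(v_0+\eta v_1)\|\le19\rho.\qquad∎$$
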